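# Approximability of the Stochastic Fault-Tolerant Facility Location Problem with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric 2-stage stochastic fault-tolerant facility location problem with hard capacities, which was left open by Wu, Xu and Shu. As in their formulation, the scenarios are listed explicitly, the opening costs depend arbitrarily on the scenario, and facilities opened at different stages count as distinct. For positive connection weights, let $W$ be the largest ratio of two weights in one scenario. We give a deterministic $(\ln W+53)$-approximation algorithm that violates no capacity. We also prove that, for large $W$, the ratio $\ln W-O(\ln\ln W)$ cannot be achieved unless P = NP. For arbitrary weights we give an $O(r_{\max})$-approximation algorithm, where $r_{\max}$ is the largest requirement. Thus a constant ratio is achievable if either $W$ or $r_{\max}$ is bounded, but not in general unless P = NP.

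**Keywords** Facility location problem · Hard capacities · Approximation algorithm · LP rounding

**Mathematics Subject Classification** 90C27 · 90C15 · 68W25

## 1 Introduction

The metric facility location problem (FLP) is a central problem in approximation algorithms. Shmoys et al. [16] obtain its first constant ratio, and Guha and Khuller [9] prove a lower bound of about 1.463. Hajiaghayi et al. [11], building on recent work on the $k$-median problem, attain this bound.

Two variants of the FLP address uncertainty. In the fault-tolerant variant of Jain and Vazirani [12], a client needs several distinct facilities and pays a weighted sum of its distances to them. Byrka et al. [4] obtain the ratio 1.7245 for uniform weights, and Guha et al. [10] obtain 2.408 for non-increasing weights. In the stochastic variant of Ravi and Sinha [15], facilities are opened both before and after a random scenario is revealed. Wu et al. [19] combine the two into the stochastic fault-tolerant facility location problem (SFTFLP). They give a 5-approximation algorithm and ask for an approximation algorithm for the capacitated version.

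Capacities are called *hard* if a facility can be opened only once and cannot be overloaded. For the deterministic FLP with hard capacities, local search gives constant ratios (Pál et al. [14], Bansal et al. [2]). The natural LP has unbounded integrality gap, and An et al. [1] give the first relaxation with a constant gap. In the stochastic setting, constant ratios are known for soft capacities [5]; see also [20] for risk-averse capacitated models. We know of no published constant ratio for hard capacities combined with either of the two variants above.

In this paper, we answer the question of [19] for hard, non-uniform capacities. We use the model of [19], with explicit scenarios and with facilities of different stages counted as distinct. Our results are as follows.

- If the weights in each scenario are positive and within a factor $W$ of each other, there is a $(\ln W+53)$-approximation algorithm (Theorem 4.9(a)). In particular, uniform weights admit a constant ratio for arbitrary requirements, capacities and opening costs.
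- If all requirements are at most $r_{\max}$, there is an $O(r_{\max})$-approximation algorithm for arbitrary weights (Theorem 4.9(b)).
- For large $W$, the ratio $\ln W-O(\ln\ln W)$ is NP-hard to achieve (Theorem 5.1).

Hence, if P ≠ NP, the best possible ratio in terms of $W$ is $(1+o(1))\ln W$. Without capacities, the ratio does not depend on the weights [19].

There are two main difficulties. One set of first-stage facilities must suit all scenarios. Moreover, a client cannot simply be moved to a nearby facility, because it may already be connected to it. We therefore choose the facilities from the fractional openings without looking at the clients. We then show that an optimal assignment to these facilities must be cheap, since otherwise alternating paths supplied by the LP would improve it.

Several ingredients come from earlier work. Our relaxation adapts the multi-commodity flow relaxation of [1], and we use it in the round-or-cut manner of [1, 6]. Lemma 4.1 is in the spirit of primal-dual algorithms for priority facility location [13]. Lemma 4.2 is a geometric multi-cover statement of the kind obtained by quasi-uniform sampling [3, 18]; we give a direct proof with an explicit constant. The last step is the greedy augmentation of [7, 9].

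Section 2 defines the problem and its relaxation. Section 3 presents the algorithm, which is analyzed in Sect. 4. Section 5 proves the lower bound, and Sect. 6 concludes.

## 2 The Capacitated 2-Stage Stochastic Fault-Tolerant Facility Location Problem

We are given disjoint facility sets $\mathcal F_0,\mathcal F_1,\dots,\mathcal F_S$ with union $\mathcal F$. Their elements are the facility–scenario pairs of [19]. The facilities of $\mathcal F_0$ can be opened at the first stage, and those of $\mathcal F_s$ in scenario $s$. Facility $i$ has an opening cost $f_i\ge0$ and a positive integer capacity $u_i$. Scenario $s$ has a probability $p_s>0$ and a list $D_s$ of clients. Client $j$ has a requirement $r_j$ and weights $w_j^1\ge\dots\ge w_j^{r_j}\ge0$. Facilities and clients lie in a metric space with distance $d$, and they may share locations.

A solution opens a set $X\subseteq\mathcal F$. In each scenario $s$, it assigns every $j\in D_s$ to $r_j$ distinct facilities of $X\cap(\mathcal F_0\cup\mathcal F_s)$, so that facility $i$ receives at most $u_i$ clients. Client $j$ pays $w_j^r$ times the distance to the $r$th nearest of its facilities, summed over $r$. The goal is to minimize the expected opening and assignment cost.

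We multiply the opening costs in $\mathcal F_s$ and the weights in $D_s$ by $p_s$, so probabilities no longer appear. We assume that the instance is feasible and denote its optimal value by OPT. Let $r_{\max}:=\max_j r_j$. If all weights are positive, $W$ denotes the largest ratio of two weights in the same scenario.

**Remark 2.1** As in the integer program of [19], a site opened at both stages provides two facilities. If it provided only one, the problem would contain set cover even without capacities and distances. To see this, let the sites be the sets, with first-stage cost 1, and let the scenarios be the elements. In scenario $s$, the sets avoiding $s$ are free and the others are prohibitively expensive. A single client requires one site more than the number of free sites.

A pair $c=(j,r)$ with $1\le r\le r_j$ is a *copy* of $j$. It is located at $j$ and has weight $w_c:=w_j^r$. Let $\mathcal D_s$ be the set of copies in scenario $s$. For any vector $(x_{ic})$, we write $x_{ij}$ for the sum of $x_{ic}$ over the copies of $j$. Since the weights are non-increasing, the problem is the following integer program.

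$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal F}f_iy_i+\sum_{s=1}^S\ \sum_{i\in\mathcal F_0\cup\mathcal F_s}\ \sum_{c\in\mathcal D_s}w_c\,d(i,c)\,x_{ic}\\
\text{s.t.}\quad&\sum_{i\in\mathcal F_0\cup\mathcal F_s}x_{ic}=1,&&\forall s,\ c\in\mathcal D_s,\\
&x_{ij}\le y_i,&&\forall s,\ i\in\mathcal F_0\cup\mathcal F_s,\ j\in D_s,\\
&\sum_{j\in D_s}x_{ij}\le u_iy_i,&&\forall s,\ i\in\mathcal F_0\cup\mathcal F_s,\\
&x_{ic},\,y_i\in\{0,1\}.
\end{aligned}\tag{2.1}
$$

Let (LP) be the relaxation with variables in $[0,1]$. We write $f(U):=\sum_{i\in U}f_i$, similarly for other vectors, and $\Phi(U):=\sum_{i\in U}f_iy_i$.

To strengthen (LP), we view assignments as flows. The network $G^s$ of scenario $s$ has a node for each copy, each facility $i\in\mathcal F_0\cup\mathcal F_s$ and each pair $(i,j)$, as well as a sink $\bot$. Its *unit arcs* have capacity 1 and are of three kinds:

- $c\to(i,j)$, of cost $w_cd(i,c)$, for each copy $c$ of $j$;
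- $(i,j)\to i$, of cost 0;
- the *bypass arc* $c\to\bot$, of cost 0.

The *sink arc* $i\to\bot$ has capacity $u_i$ and cost 0. A solution of (LP) defines a flow $x$ in which each copy sends one unit and no bypass arc is used. In particular, the optimal assignment cost $C(X)$ of a set $X$ can be computed by minimum-cost flows.

Fix $L\subseteq\mathcal F$ and call the facilities outside $L$ *small*. Let $G_L^s$ be $G^s$ without the small facilities and their pair nodes. A *reference flow* is an integral feasible flow $g$ in $G_L^s$ in which each copy sends one unit, possibly on its bypass arc. The *exchange network* of $g$ is obtained from $G^s$ as follows.

- A unit arc $a$ with $g_a=1$ is kept, with capacity $1-x_a$.
- A unit arc $a$ with $g_a=0$ is reversed, with capacity $x_a$.
- The sink arc of $k\in L$ gets capacity $u_k-\sum_{j\in D_s}x_{kj}$. The other sink arcs are deleted.

The *exchange constraint* $E(s,L,g)$ requires a multi-commodity flow in this network with two properties. Each small facility $i$ sends $\sum_{j\in D_s}x_{ij}$ units of its own commodity to $\bot$. At most $y_i$ units of commodity $i$ pass through any one copy. Intuitively, commodity $i$ describes how to move back towards $g$ when $i$ is closed.

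**Lemma 2.2** *Every feasible solution of (2.1) satisfies every exchange constraint.*

*Proof* Put $|g_a-x_a|$ units on each unit arc of the exchange network. This flow is conserved at copies and pair nodes, and a small facility $i$ emits $\sum_jx_{ij}$ units. At $k\in L$, inflow minus outflow is the load of $k$ in $g$ minus its load in $x$. If this is positive, it fits on the sink arc, and we send it there. Otherwise, we regard $k$ as an additional source.

Decompose the flow into paths and cycles, and keep the paths that start at small facilities. Each copy carries at most one unit, and commodity $i$ is present only if $y_i=1$. □

## 3 The Algorithm

The algorithm has two modes. Mode A rounds instances whose weights are equal within each scenario, and it uses $\varepsilon:=1/16$. Mode B allows arbitrary weights, and it uses $q:=8r_{\max}$ and $\varepsilon:=1/(48q)$.

We need one definition. Let $V$ be a list that carries a second total order $\succeq$, and let $V_\tau$ consist of its first $\tau$ elements. A *quadrant* is a set of the form $\{i\in V_\tau: i\succeq k\}$ with $k\in V$.

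**Algorithm 3.1** (Round-or-Cut Procedure) The input is a feasible solution $(x,y)$ of (LP).

**Step 1.** *Filtering.* Let $L:=\{i:y_i\ge\varepsilon\}$. For each $t=0,\dots,S$, order the small facilities of $\mathcal F_t$ totally, so that $k\succeq i$ implies $u_k\ge u_i$. Facilities of different sets $\mathcal F_t$ are never compared. For small $i$, let
$$\rho_i:=\min\big\{\rho\ge0:\ y(\{k\succeq i:d(i,k)\le\rho\})\ge\tfrac1{16}\big\},$$
with $\rho_i:=\infty$ if there is no such $\rho$. Call $i$ *regular* if $\rho_i<\infty$. A facility $h$ *covers* a regular $i$ if $h\succeq i$ and $d(i,h)\le7\rho_i$.

**Step 2.** *Clustering and rounding.* Treat each $\mathcal F_t$ separately, according to the mode.

*Mode A.*

- **Step 2A.1** Select a set of small facilities, called *anchors*, that covers every regular facility (Lemma 4.1).
- **Step 2A.2** Start one cluster at each anchor. Put every other regular facility in the cluster of one anchor that covers it. List the cluster $V$ of anchor $h$ by non-decreasing distance from $h$, with $h$ first.
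- **Step 2A.3** In each cluster $V$, select at least $\lfloor4y(Q)\rfloor$ facilities from every quadrant $Q$ of $V\setminus\{h\}$ (Lemma 4.2).

*Mode B.*

- **Step 2B.1** Select anchors so that every regular $i$ is covered by a set $H(i)$ of $q$ anchors (Lemma 4.3).
- **Step 2B.2** For each anchor $h$ and integer $p\ge0$, list the regular $i$ with $h\in H(i)$ and $2^p\le u_i<2^{p+1}$ by non-decreasing distance from $h$. Cut the list into consecutive *blocks*, closing a block as soon as its $y$-value reaches $q/192$.
- **Step 2B.3** Select the $q$ cheapest facilities of every block that is not the last of its list.

Let $R$ be the set of all selected facilities, including the anchors. Note that $R\cap L=\emptyset$.

**Step 3.** *Assigning.* In each scenario $s$, consider the feasible partial assignments of copies to $L\cup R$ that assign as many copies as possible. Among them, find an assignment $z^s$ minimizing $469Z_L+Z_R$, where $Z_L$ and $Z_R$ are the costs of the connections to $L$ and to $R$. This is a minimum-cost maximum flow problem. Let $g^s$ be the reference flow in which the copies assigned to $L$ follow $z^s$ and all other copies use their bypass arcs.

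**Step 4.** *Testing.* If some $E(s,L,g^s)$ fails, return a linear inequality that is implied by it and violated by $(x,y)$. Otherwise, return $X:=L\cup R$.

**Algorithm 3.2** (Main Algorithm)

**Step 1.** *Preprocessing.* In mode A, replace each weight by the smallest weight of its scenario. Scale the objective so that its coefficients are integers.

**Step 2.** *Solving and rounding.* For an integer $B$, let $K_B$ be the set of solutions of (LP) that cost at most $B$ and satisfy all exchange constraints. Run the ellipsoid method on $K_B$. If the current point violates (LP) or the budget, use the violated constraint as the cut. Otherwise, call Algorithm 3.1. The run *succeeds*, and stops, when a set $X$ is returned. By binary search, find $B$ such that the run succeeds for $B$ but not for $B-1$, and keep its set $X$.

**Step 3.** *Greedy augmentation.* Restore the original objective and add all facilities of cost zero to $X$. While some $i$ satisfies $C(X)-C(X\cup\{i\})>f_i$, add one that maximizes $(C(X)-C(X\cup\{i\}))/f_i$. Output $X$ with an optimal assignment.

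## 4 Analysis

We first show that Step 2 of Algorithm 3.1 is well defined and bound the facility cost. We then bound the assignment cost.

**Lemma 4.1** *Let $I$ be a set of regular facilities and $U$ a set of small facilities of $\mathcal F_t$. Suppose that $N_i:=\{k\in U:k\succeq i,\ d(i,k)\le\rho_i\}$ satisfies $y(N_i)\ge\theta>0$ for all $i\in I$. Then we can find in polynomial time a set $H\subseteq U$ that covers $I$ and has $f(H)\le\Phi(U)/\theta$.*

*Proof* Scan $I$ by non-decreasing $\rho_i$. Make $i$ a *center* unless an earlier center $i'$ has $i'\succeq i$ and $d(i,i')\le4\rho_i$.

Give each center a variable $\alpha_i$, initially zero. Call $k\in U$ *tight* if $\sum_{e:k\in N_e}\alpha_e=f_k$. For each center $i$ in the scanning order, raise $\alpha_i$, possibly by zero, until some $k_i\in N_i$ is tight. Then visit the centers in reverse order, and add $k_i$ to $H$ unless $H$ already contains some $h\succeq i$ with $d(i,h)\le3\rho_i$. Every $i\in I$ then has some $h\succeq i$ in $H$ within distance $4\rho_i+3\rho_i$.

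We claim that $|N_e\cap H|\le1$ whenever $\alpha_e>0$. Suppose that $N_e$ contains facilities $k_i$ and $k_{i'}$ added by centers $i$ and $i'$, with $i$ scanned before $i'$. Since $k_i$ is tight after the turn of $i$ and $\alpha_e>0$, the center $e$ is scanned no later than $i$. Thus $\rho_e\le\rho_i\le\rho_{i'}$, which gives $d(i,k_{i'})\le3\rho_i$ and $d(i,i')\le4\rho_{i'}$. As $i'$ is a center, we must have $i'\succeq i$, and so $k_{i'}\succeq i$. But then $i$ would not have added $k_i$, a contradiction.

All members of $H$ are tight. Therefore
$$f(H)\le\sum_e\alpha_e\le\frac1\theta\sum_e\alpha_e\,y(N_e)\le\frac{\Phi(U)}\theta.\qquad\square$$

**Lemma 4.2** *Let $V$ be a list of facilities with a second total order $\succeq$, and let $m\in[0,\frac14]^V$. We can find in polynomial time a set of cost at most $7\sum_if_im_i$ that contains at least $\lfloor m(Q)\rfloor$ elements of every quadrant $Q$.*

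*Proof* Identify $V$ with $1,\dots,n$ in list order. For $\nu\in[0,1]^V$ and $0<b\le\nu(V_\tau)$, let $T_\nu(\tau,b)$ be the smallest set of the form $\{i\in V_\tau:i\succeq k\}$ whose $\nu$-value is at least $b$.

Fix $\nu$ and an integer $b$. Element $i$ belongs to $T_\nu(\tau,b)$ exactly when $i\le\tau$, $\nu(V_\tau)\ge b$ and $\nu(\{k\in V_\tau:k\succ i\})<b$. These conditions hold on an interval of values of $\tau$. So the system $\xi(T_\nu(\tau,b))\ge b$ for all admissible $\tau$, with $0\le\xi\le1$, is totally unimodular, and $\nu$ is a solution. We obtain the following fact.

(∗) We can find a set of cost at most $\sum_if_i\nu_i$ with at least $b$ elements in every quadrant of $\nu$-value at least $b$.

Let $A$ contain each $i$ independently with probability $4m_i$. For an integer $1\le b\le n$, call $i$ *$b$-alerted* if $T:=T_m(i,b/2)$ exists and $|A\cap T|<b$. When $T$ exists, $\mathbb E|A\cap T|\ge2b$, so the probability of this event is at most
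$$2^{b-1}\,\mathbb E\big[2^{-|A\cap T|}\big]\le2^{b-1}e^{-b}.$$
Set $\nu_i^b:=2m_i$ if $i$ is $b$-alerted, and $\nu_i^b:=0$ otherwise. Output $A$ together with the sets given by (∗) for all pairs $(\nu^b,b)$.

Let $Q$ be a quadrant with $|A\cap Q|<b:=\lfloor m(Q)\rfloor$. Every $i\in Q$ with $m(Q\cap V_i)\ge b/2$ has $T_m(i,b/2)\subseteq Q$, and is therefore $b$-alerted. The other elements of $Q$ have total $m$-value below $b/2$. Hence $\nu^b(Q)\ge b$, and (∗) supplies $b$ elements of $Q$.

The cost is at most $f(A)+\sum_b\sum_if_i\nu_i^b$. The expectation of this bound is at most $(4+\frac2{e-2})\sum_if_im_i\le7\sum_if_im_i$. The alert probabilities can be computed by dynamic programming, also after some choices are fixed. So the method of conditional expectations finds a suitable $A$ deterministically. □

**Lemma 4.3** *Step 2 of Algorithm 3.1 can be carried out in polynomial time so that $f(L\cup R)\le44\,\Phi(\mathcal F)$ in mode A, and $f(L\cup R)\le408q\,\Phi(\mathcal F)$ in mode B.*

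*Proof* We have $f(L)\le\Phi(L)/\varepsilon$, so it suffices to charge $R$ to $\Phi':=\Phi(\mathcal F\setminus L)$.

*Mode A.* Lemma 4.1 with $\theta=1/16$ gives anchors of cost at most $16\Phi'$. The clusters are disjoint, so Lemma 4.2 with $m=4y$ adds at most $28\Phi'$.

*Mode B.* Apply Lemma 4.1 in $q$ rounds. In each round, $U$ consists of the small facilities that are not yet anchors, and $I$ of the regular facilities covered by fewer than $q$ anchors. For $i\in I$ we have $y(N_i)\ge\frac1{16}-q\varepsilon=\frac1{24}$. So the anchors cost at most $24q\Phi'$.

Consider a block $Y$ that is not the last of its list. It has $y(Y)\ge q/192$, while any $q$ small facilities have $y$-value at most $q\varepsilon\le q/384$. Hence $|Y|>q$, and each of its $q$ cheapest members costs at most $384\,\Phi(Y)/q$. Every regular facility lies in $q$ blocks, so Step 2B.3 adds at most $384q\Phi'$. □

We now fix a scenario $s$, consider only the facilities of $\mathcal F_0\cup\mathcal F_s$, and drop the superscript $s$. For every point $v$ and every $\lambda\ge0$,
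$$y(\{i\text{ small}:\ d(i,v)\le\lambda,\ \rho_i>2\lambda\})\le\tfrac18.\tag{4.1}$$
Indeed, if the members of this set in $\mathcal F_0$ had $y$-value at least $1/16$, the $\succeq$-lowest of them would have $\rho_i\le2\lambda$. The same holds for $\mathcal F_s$.

Call a vector $(x''_{kc})\ge0$ a *half-capacity assignment* if it is supported on $R$ and satisfies $x''_{kj}\le\frac12$ and $\sum_jx''_{kj}\le u_k/2$. The next lemma shows that $R$ can take over the work of the regular facilities.

**Lemma 4.4** *Let $(x'_{ic})\ge0$ be supported on regular facilities, and assume the following.*

- *In mode A: $\sum_cx'_{ic}\le\frac85u_iy_i$ for all $i$. Moreover, each client $j$ satisfies $\sum_ix'_{ij}\le\frac12$, or satisfies $x'_{ij}\le\frac85y_i$ for all $i$.*
- *In mode B: $\sum_cx'_{ic}\le8u_iy_i$ for all $i$, and $\sum_ix'_{ic}\le2$ for all $c$.*

*Then there is a half-capacity assignment $x''$ with $\sum_kx''_{kc}=\sum_ix'_{ic}$ for all $c$, whose cost is at most $\sum_{i,c}w_c\,x'_{ic}\,(d(i,c)+14\rho_i)$.*

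*Proof* *Mode A.* The weights are equal, so we may work with clients and split the result among their copies afterwards. We treat each cluster $V$, with anchor $h$, separately. A nonempty quadrant $Q$ of $V$ contains $h$, so
$$|R\cap Q|\ge1+\lfloor4y(Q\setminus\{h\})\rfloor\ge\max\{1,\ 4y(Q)-\tfrac14\}\ge\tfrac{16}5y(Q).$$
Fix $\tau$ and scan $V_\tau$ in decreasing $\succeq$-order. By this inequality, we can greedily give each $i\in V_\tau$ a probability distribution $\pi_i$ on $\{k\in R\cap V_\tau:k\succeq i\}$ so that $\sum_iy_i\pi_{ik}\le\frac5{16}$ for all $k$.

Consider the transportation network in which client $j$ supplies at most $\sum_{i\in V}x'_{ij}$, each client–facility arc has capacity $\frac12$, and $k\in R\cap V$ absorbs at most $u_k/2$. Sending $\sum_{i\in V_\tau}\pi_{ik}x'_{ij}$ from $j$ to $k$ is feasible, because $\frac85\cdot\frac5{16}=\frac12$ and $u_i\le u_k$ whenever $\pi_{ik}>0$. So $R\cap V_\tau$ can absorb at least the total load of $V_\tau$ under $x'$.

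Now admit the facilities of $R\cap V$ in list order, augmenting to a maximum flow each time. An augmenting path never lowers the load of a facility. The final flow $x''$ therefore puts at least as much load as $x'$ on every $V_\tau$, and it uses all supplies. Hence $\sum x''_{kj}d(k,h)\le\sum x'_{ij}d(i,h)$, with sums over the cluster. It follows that
$$\sum x''_{kj}\,d(k,j)\le\sum x'_{ij}\big(d(i,h)+d(h,j)\big)\le\sum x'_{ij}\big(d(i,j)+14\rho_i\big).$$

*Mode B.* For regular $i$, define a distribution $\pi_i$ on $R$ as follows. Choose $h\in H(i)$ uniformly. If $i$ lies in the first block of its list for $h$, take $h$. Otherwise, take a uniformly random one of the $q$ cheapest facilities of the preceding block. Then $\pi_{ik}\le2/q$, and $d(i,k)\le2d(i,h)\le14\rho_i$ for the facility $k$ taken. Set $x''_{kc}:=\sum_i\pi_{ik}x'_{ic}$. The cost bound follows, and $x''_{kj}\le2r_{\max}\cdot2/q=\frac12$.

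It remains to bound the load of $k$. Every block has $y$-value at most $q/96$. As an anchor, $k$ serves at most one block for each $p$ with $2^p\le u_k$, each with share $1/q$. As a member of $q$ blocks, it serves at most $q$ further blocks, each with share $1/q^2$ and with capacities below $2u_k$. Thus
$$\sum_iu_iy_i\pi_{ik}\le\frac q{96}\Big(\frac{4u_k}q+q\cdot\frac{2u_k}{q^2}\Big)=\frac{u_k}{16},$$
and the load of $k$ is at most $u_k/2$. □

For the next three lemmas, assume that $E(s,L,g)$ holds. Let $\bar C$ be the assignment cost of $x$ in this scenario, and let $Z_L$ and $Z_R$ refer to the assignment $z$ of Step 3.

Decompose each commodity into simple paths, discarding cycles. We call these paths *chains* and write $\varphi_P$ for the flow on $P$, its *mass*. No arc enters a small facility $i$, and its pair nodes can be entered only from $i$. So commodity $i$ saturates the arcs leaving these nodes, and a chain stays in $G_L$ from its first copy on. Also, only one arc leaves a copy. We obtain the following properties.

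- The chains that start at $i$ and have first copy $c$ have mass $x_{ic}$.
- The chains through a given copy have mass at most 1. Those among them that start at $i$ have mass at most $y_i$.

We shall split the mass of each chain among *pieces*, which follow the same path. A piece is either *loose* or *stopped* at one of its copies. It *passes* a copy $c$ if it contains $c$ and is loose or stopped after $c$. A set of pieces of total mass $M>0$ is *spread* if, for every $i$, its pieces that start at $i$ have mass at most $2y_iM$.

**Lemma 4.5** *Any family of chains can be split into pieces so that, for every copy $c$, the pieces passing $c$ have mass at most $\frac12$, and the pieces stopped at $c$, if there are any, form a spread set.*

*Proof* For $\eta\in[0,1]^{\mathcal D_s}$, let
$$A_c(\eta):=\sum_{P\ni c}\varphi_P\prod_{c'\text{ before }c\text{ on }P}(1-\eta_{c'})\ \in[0,1],$$
where the sum is over the family and the product is over copies. By Brouwer's fixed point theorem, some $\eta$ satisfies $\eta_c=\max\{0,2A_c(\eta)-1\}$ for all $c$.

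Follow each chain, and at each copy $c$ stop a fraction $\eta_c$ of the mass that remains. What reaches the sink is loose. Pieces of mass zero are discarded. The mass passing $c$ is $(1-\eta_c)A_c$. This equals $A_c$ if $A_c\le\frac12$, and $2A_c(1-A_c)$ otherwise, so it is at most $\frac12$.

If $\eta_c>0$, then $A_c>\frac12$. The mass stopped at $c$ is $\eta_cA_c$, and at most $\eta_cy_i$ of it starts at $i$. So these pieces form a spread set. □

The fixed point is used only in the analysis and is never computed.

**Lemma 4.6** *We can split the chains into pieces, and give each stopped piece $P$ a multiplier $\mu_P\in[0,2]$ and a copy at or before its stop, called its mover, so that the following hold.*

1. *The pieces passing any one copy have mass at most $\frac12$.*
2. *For every copy $c$, the sums of $\mu_P\varphi_P$ and of $\varphi_P$ over the pieces stopped at $c$ are equal.*
3. *Let $\delta_c$ be the sum of $\mu_P\varphi_P$ over the pieces with mover $c$. There is a half-capacity assignment $x''$ with $\sum_kx''_{kc}=\delta_c$ for all $c$, whose cost is at most $234(\bar C+Z_L)$.*

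*Proof* *Forming groups.* In mode A, call client $j$ *thick* if $\sum_{i\notin L}x_{ij}\ge\frac12$. For each thick $j$, stop the chains whose first copy belongs to $j$ at that copy, and let them form one *group*. It is spread because $x_{ij}\le y_i$. Apply Lemma 4.5 to the remaining chains in mode A, and to all chains in mode B. The pieces that it stops at a common copy form a group. Property 1 now holds. Every group is spread, and all its stops have the same location.

For a stopped piece $P$, let $\ell_P$ be its metric length from its start to its stop, where the node $(i,j)$ is located at $i$. Let $w_P$ be the least weight of a copy on this part. Then $w_P\ell_P$ is at most the sum of the costs, taken in $G$, of the arcs of $P$. The capacities of the exchange network give
$$\sum_{P\text{ stopped}}\varphi_Pw_P\ell_P\le\sum_{a\text{ unit}}\mathrm{cost}(a)\,|g_a-x_a|\le\bar C+Z_L.\tag{4.2}$$

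*Choosing movers.* Consider a group of mass $M$ whose stops are located at $v$. Let $\omega$ be the mass-weighted average of $w_P\ell_P$ in the group. Call $P$ *short* if $w_P\ell_P\le8\omega$. The pieces that are not short have mass at most $M/8$.

- In mode A, the mover is the first copy and $\mu_P:=1$. Let $\bar w$ be the common weight. The *candidates* are the short pieces, and they have mass at least $7M/8$.
- In mode B, the mover is a copy of weight $w_P$. Sort the group by $w_P$ and divide it into a light and a heavy half of mass $M/2$ each, splitting one piece if necessary. Set $\mu_P:=2$ on the light half and $\mu_P:=0$ on the heavy half. Let $\bar w$ be the least $w_P$ in the heavy half. The *candidates* are the short heavy pieces, and they have mass at least $3M/8$.

Property 2 holds in both modes. Let $\lambda$ be the largest $\ell_P$ of a candidate. Then $\bar w\lambda\le8\omega$, and $w_P\le\bar w$ whenever $\mu_P>0$.

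*Placing the demand.* Every candidate starts within distance $\lambda$ of $v$. Call it a *provider* if its starting facility $i$ has $\rho_i\le2\lambda$. Since the group is spread, (4.1) shows that the other candidates have mass at most $M/4$. So the providers have mass at least $5M/8$ in mode A, and at least $M/8$ in mode B.

For each piece $P$ of the group, assign $\mu_P\varphi_P$ units of its mover to the starting facilities of the providers, in proportion to the providers' masses. Let $x'$ be the sum of these assignments over all groups.

A group loads $i$ with at most $\frac85$ times (mode A) or 8 times (mode B) the mass of its pieces that start at $i$. All chains starting at $i$ have mass $\sum_jx_{ij}\le u_iy_i$. In mode A, a thick client is served only by its own group, so $x'_{ij}\le\frac85x_{ij}\le\frac85y_i$. Any other client has total demand below $\frac12$. In mode B, $\delta_c\le2$. Hence Lemma 4.4 applies to $x'$.

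The mover of $P$ is within distance $\ell_P+\lambda$ of every provider's starting facility $i$, and $14\rho_i\le28\lambda$. So a group contributes at most
$$\sum_P\mu_P\varphi_Pw_P(\ell_P+29\lambda)\le2M\omega+29M\bar w\lambda\le234M\omega$$
to the cost bound of Lemma 4.4. Summing over the groups and using (4.2) gives Property 3. □

**Lemma 4.7** *The assignment $z$ assigns every copy, and $Z_L+Z_R\le2344\,\bar C$.*

*Proof* We construct a fractional competitor of $z$. For a path in the exchange network, let $\chi$ denote its signed incidence vector in $G$, with $+1$ on kept arcs and $-1$ on reversed arcs. Take the pieces of Lemma 4.6. Let $P^\circ$ be the part of $P$ from its first copy to its stop, or to $\bot$ if $P$ is loose. For stopped $P$, let $P'$ be the part from its mover to its stop. On the arcs of $G_L$, define
$$\hat x:=x+\sum_P\varphi_P\,\chi(P^\circ)-\sum_{P\text{ stopped}}\mu_P\varphi_P\,\chi(P'),\qquad\bar g:=\tfrac12(g+\hat x).$$

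The vector $\hat x$ is conserved at pair nodes and facilities. At a copy $c$, the paths $P^\circ$ that begin there restore exactly the flow that $x$ sent to small facilities. The paths that end there cancel by Property 2. The paths $P'$ that begin there remove $\delta_c$. So $c$ sends $1-\delta_c/2$ units in $\bar g$.

On any arc, a piece has net coefficient $0$, $1$ or $1-\mu_P$, which lies in $[-1,1]$. Hence $|\hat x_a-x_a|\le|g_a-x_a|$ on every unit arc, and so
$$0\le\bar g_a\le x_a\ \text{ if }g_a=0,\qquad0\le\bar g_a\le1\ \text{ if }g_a=1.$$
Sink arcs are changed only by loose pieces, which respect the spare capacities. Thus $\bar g$ is a feasible flow in $G_L$. Moreover, if $a$ leaves a copy and $g_a=1$, Property 1 gives $\bar g_a\le\frac34+\frac12x_a$. Therefore $\bar g$ costs at most $\bar C+\frac34Z_L$. A bypass arc carries at most $\frac34$ in $\bar g$, and it carries nothing unless $g$ uses it.

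Now modify $\bar g$. If $z$ assigns $c$ to a facility of $R$, redirect the bypass flow of $c$ to that facility. If $z$ leaves $c$ unassigned, drop its bypass flow. Finally, add $x''/2$. On the arcs belonging to $R$, the redirected flow uses at most three quarters of each capacity, and $x''/2$ uses at most one quarter.

We obtain a feasible fractional partial assignment. It fully assigns every copy that $z$ assigns, and it assigns at least $\frac14$ of every other copy. By flow integrality, $z$ is also optimal among fractional partial assignments. Hence $z$ assigns every copy, and
$$469Z_L+Z_R\le469\big(\bar C+\tfrac34Z_L\big)+\tfrac34Z_R+117(\bar C+Z_L).$$
This rearranges to $\frac14(Z_L+Z_R)\le586\,\bar C$. □

**Lemma 4.8** *Suppose that Step 3 of Algorithm 3.2 starts from a feasible set $X$ with $f(X)\le\alpha\,\mathrm{OPT}$ and $C(X)\le\beta\,\mathrm{OPT}$, where $\beta\ge1$. Then its output costs at most $(\alpha+1+\ln\beta)\,\mathrm{OPT}$.*

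*Proof* We may assume $\mathrm{OPT}>0$. Let $O$ be an optimal set. We first show that every feasible $X$ satisfies
$$\sum_{i\in O\setminus X}\big(C(X)-C(X\cup\{i\})\big)\ge C(X)-C(O).\tag{4.3}$$
In each scenario, subtract the optimal flow for $X$ from the optimal flow for $X\cup O$. Decompose the difference into simple cycles that agree with it in sign. Each cycle increases at most one sink arc. A cycle that increases no sink arc of $O\setminus X$ has nonnegative cost, by optimality for $X$. Adding to the flow for $X$ all cycles that increase the sink arc of $i\in O\setminus X$ gives a feasible flow for $X\cup\{i\}$. Summing over $i$ and the scenarios, and using $C(X\cup O)\le C(O)$, proves (4.3).

While $C(X)>\mathrm{OPT}$, (4.3) shows that the best ratio is at least $(C(X)-C(O))/f(O)\ge C(X)/\mathrm{OPT}>1$. So every step has ratio at least $\max\{1,C(X)/\mathrm{OPT}\}$, and the potential
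$$f(X)+\int_0^{C(X)}\min\{1,\mathrm{OPT}/\sigma\}\,d\sigma$$
never increases. Initially it is at most $(\alpha+1+\ln\beta)\,\mathrm{OPT}$. At termination $C(X)\le\mathrm{OPT}$, so it equals the cost of the output. □

**Theorem 4.9** *For the capacitated SFTFLP of Sect. 2, Algorithm 3.2 is deterministic, runs in polynomial time and violates no capacity. Its approximation ratio is at most*

*(a) $\ln W+53$ in mode A, if all weights are positive;*

*(b) $3264\,r_{\max}+9$ in mode B, for arbitrary weights.*

*Proof* An exchange constraint asks for the feasibility of a linear system of polynomial size, in which only the right-hand side depends on $(x,y)$, and does so affinely. If the system is infeasible, an extreme Farkas certificate gives the inequality required in Step 4 of Algorithm 3.1. Its encoding length is polynomial in the input, independently of $(x,y)$.

Hence each run of the ellipsoid method [8] ends in polynomial time, and it either succeeds or proves that $K_B$ is empty. By Lemma 2.2, it succeeds whenever $B$ is at least the optimum of the preprocessed instance. It fails for $B<0$. The binary search therefore ends with $B$ at most that optimum. After the scaling is undone, $B\le\mathrm{OPT}$, since preprocessing raises no weight.

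By Lemma 4.7, the set $X$ of Step 2 is feasible, and its assignment cost in the preprocessed instance is at most $2344\,\mathrm{OPT}$.

In mode A, restoring the weights multiplies this cost by at most $W$. By Lemma 4.3, we can apply Lemma 4.8 with $\alpha=44$ and $\beta=2344W$. Since $\ln2344<8$, this gives (a).

In mode B, we take $\alpha=408q=3264\,r_{\max}$ and $\beta=2344$, which gives (b). □

## 5 Hardness of Approximation

We use the following theorem of Trevisan [17]. There is a constant $\gamma_0$ such that, for every sufficiently large $\Delta$, set cover with sets of size at most $\Delta$ has no polynomial-time $(\ln\Delta-\gamma_0\ln\ln\Delta)$-approximation algorithm unless P = NP.

**Theorem 5.1** *There is a constant $\gamma$ such that the following holds for every sufficiently large integer $W$. Unless P = NP, the capacitated SFTFLP with weight ratio $W$ and unrestricted requirements has no polynomial-time $(\ln W-\gamma\ln\ln W)$-approximation algorithm. This holds even for a uniform metric with first-stage facilities only.*

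*Proof* Let $T_1,\dots,T_m$ be sets of size at most $\Delta:=\lfloor W/\ln W\rfloor$ whose union is $\{1,\dots,n\}$. Let $\kappa$ be the size of a minimum cover.

Take points $v_0,v_1,\dots,v_m$ at pairwise distance 1. At each $v_i$ with $i\ge1$, place a *depot* of cost 1 and capacity $3m$, and $3m$ *unit facilities* of cost 0 and capacity 1. Each element $s$ is a scenario of probability $1/n$ with the following clients.

- If $s\in T_i$, there are $3m$ *local* clients at $v_i$, each with requirement 1.
- If $s\notin T_i$, there is one local client at $v_i$, with requirement $3m$.
- There is one *visitor* at $v_0$, with requirement $3m$.

After multiplication by the probability, all weights of local clients are $1/m$, and all weights of the visitor are $1/(mW)$.

Given a minimum cover, open its depots and all unit facilities. In scenario $s$, choose a set $T_i\ni s$ of the cover. The local clients at $v_i$ use the depot, and the visitor uses the unit facilities at $v_i$. All other local clients use the unit facilities at their own points. Since $n\le\Delta\kappa$, we get
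$$\mathrm{OPT}\le\kappa+\frac{3n}W\le\Big(1+\frac3{\ln W}\Big)\kappa.$$

Conversely, take any solution, and let $s$ be an element not covered by the sets of its open depots. The visitor uses at most $m$ depots, so it occupies at least $2m$ unit facilities. The local clients need $3m^2$ connections, and there are $3m^2$ unit facilities. Hence at least $2m$ local connections go to depots. There is only one local client at the point of each open depot, so at most $m$ of these connections have length zero. Thus scenario $s$ costs at least 1. Adding one set for each uncovered element gives a cover whose size is at most the cost of the solution.

An $\alpha$-approximation algorithm therefore yields the ratio $\alpha(1+3/\ln W)$ for set cover. By Trevisan's theorem, unless P = NP,
$$\alpha\ge\frac{\ln\Delta-\gamma_0\ln\ln\Delta}{1+3/\ln W}=\ln W-O(\ln\ln W).\qquad\square$$

## 6 Concluding Remarks

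We have shown that, unless P = NP, the best approximation ratio for the SFTFLP with hard capacities and weight ratio $W$ is $(1+o(1))\ln W$. A constant ratio is achievable if $W$ or $r_{\max}$ is bounded.

The number of stages enters the analysis only through (4.1). Consider an explicit scenario tree with $k$ stages, in which each node has its own facility set and the clients appear at the leaves. Replacing $1/16$ by $1/(8k)$ in the definition of $\rho_i$ preserves (4.1). In mode A the anchors then cost at most $8k\,\Phi'$, and the same proof gives the ratio $\ln W+8k+37$.

We have not optimized the constants, and the best ratio for uniform weights remains open. It would also be interesting to know whether the dependence on $r_{\max}$ or on $k$ can be reduced, and whether a single scenario admits a constant ratio when both $W$ and $r_{\max}$ are unbounded.
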